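# LIMITS OF REPARAMETRIZATION FOR GIBBS SAMPLING IN VARIANCE COMPONENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much reparametrization can speed up Gibbs sampling for the one-way variance component model with proper conjugate priors. There are $K\to\infty$ groups of fixed size $J\ge2$, and the analysis of variance ratio is $F$. We consider all two-block samplers whose augmentation uses the data only through the usual three summaries and obeys a weak bound on its metric entropy. For typical data with $F>1$, the best possible convergence rate tends to $1-(1-1/J)(1-1/F^2)$, which exceeds $1/J$. We also find the optimum for $F\le1$; at $F=1$ the best spectral gap has order $K^{-1/3}$. Parameter expansion attains all of these optima. For $F>1$ we further show that Rosenthal's burn-in of order $\log K/\log J$ remains necessary under every fixed smooth groupwise reparametrization satisfying a polynomial growth condition.

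## 1. Introduction

The variance component model has long been a test case for the theory of Gibbs sampling. For $K$ groups with $J$ observations each, Rosenthal [18] proved that the usual sampler needs $O(1+\log K/\log J)$ iterations from a large set of starting points, provided $K$ and $J$ are large. The reason is that each iteration shrinks the distance to a fixed point by a factor of order $1/J$. He also argued that the order is sharp for that sampler. Later work treats geometric ergodicity [8], rates when $J$ grows quickly with $K$ [17], and bounded mixing times from well-chosen starts [2], [21].

A natural question is whether the factor $1/J$ belongs to the model or only to the way it is written. Reparametrizing the random effects is the standard cure for slow convergence [7], [16], [23]. When the variances are known, a partially centered parametrization even produces independent samples [15]. One might hope that a sufficiently clever nonlinear transformation would do the same with unknown variances.

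The optimality results known to us do not answer this, because each concerns a prescribed family of schemes. Meng and van Dyk [12] and Tan [20] tune working parameters that shift or rescale the latent variables. Zanella and Roberts [23] compare centerings for known variances. Liu and Wu [11] and Hobert and Marchev [9] compare the parameter expansions built from a given group; see also [13].

Here we optimize over a nonparametric class. An augmentation may be nonlinear, discontinuous or randomized. It may couple all the groups, and it may be tuned using the exact posterior of the hyperparameters. We impose two restrictions. It must be *blind*, meaning that its construction uses only the grand mean and the two sums of squares. It must also leave a limited number of candidates for the standardized random effects, namely $\exp(o(\sqrt K))$ when the analysis of variance ratio $F$ exceeds 1.

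For fixed $J$ and $F>1$, and for all but a vanishing fraction of data sets, the resulting two-block sampler then has convergence rate at least
$$\frac1J+\Big(1-\frac1J\Big)\frac1{F^2}-o(1).$$
Location and scale parameter expansion attains this value. Theorem 1 proves this, gives the optimum for $F\le1$, and shows that $\sqrt K$ is the right threshold up to a logarithm. Theorem 2 returns to burn-in. For $F>1$ and smooth groupwise reparametrizations, it gives a lower bound of order $\log K/\log J$, whether the hyperparameters are updated together or one at a time.

The main idea is that one statistic is almost conserved by the hyperparameter update, whatever the augmentation. This statistic is the squared sample correlation between the random effects and the group means. The strategy of bounding a whole class of algorithms through a nearly conserved quantity, and of using reversibility to make a one-sided estimate two-sided, comes from Caracciolo, Pelissetto and Sokal [4]. They applied it to the energy in Metropolis algorithms.

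Section 2 describes the samplers, and Section 3 states the results. Section 4 proves the main lemma. Sections 5 and 6 prove the two theorems. The Appendix contains a variance inequality that we use twice.

## 2. Augmentations and their Gibbs samplers

Consider a posterior distribution for hyperparameters $\psi$ and random effects $\theta$, and write $\pi$ for the marginal posterior of $\psi$. An *augmentation* is a Markov kernel $Q(\psi,\theta;dz)$ into a standard Borel space. Together with the posterior, it defines a joint law for $(\psi,\theta,Z)$. One iteration of its Gibbs sampler has two steps.

1. Draw $\theta$ given $\psi$ and the data, and then draw $Z\sim Q(\psi,\theta;\cdot)$.
2. Draw $(\psi',\theta')$ from its conditional law given $Z$ and the data.

The centered sampler has $Z=\theta$. More generally, a reparametrization in the sense of [16] writes $\theta=h(\psi,Z)$, where $h$ need not be one-to-one. If neither $h$ nor the prior law of $(\psi,Z)$ involves the data, then $Q$ is the prior conditional law of $Z$ given $(\psi,\theta)$.

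The successive values of $\psi$ form a reversible chain. Its *rate* $\rho$ is its operator norm on the mean-zero functions in $L^2(\pi)$, and $1-\rho$ is its spectral gap. By [10], $\rho$ is the squared maximal correlation of $\psi$ and $Z$:
$$\rho=\sup_f\frac{\operatorname{Var}E(f(\psi)\mid Z)}{\operatorname{Var}f(\psi)}=\sup_g\frac{\operatorname{Var}E(g(Z)\mid\psi)}{\operatorname{Var}g(Z)}.\tag{1}$$

## 3. Variance component models and main results

The model is
$$Y_{ij}\sim N(\theta_i,\sigma_e^2),\qquad\theta_i\sim N(\mu,\sigma_\theta^2),\qquad1\le i\le K,\ 1\le j\le J,$$
with the usual conditional independence. The components of $\psi=(\sigma_\theta^2,\sigma_e^2,\mu)$ have independent proper priors $\mathrm{IG}(a_1,b_1)$, $\mathrm{IG}(a_2,b_2)$ and $N(\mu_0,\sigma_0^2)$. Here $\mathrm{IG}(a,b)$ has density proportional to $t^{-a-1}e^{-b/t}$.

Let $y_i$ be the $i$th group mean and $\bar y$ the grand mean. Put
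$$v_1=\frac1{KJ}\sum_{i,j}(Y_{ij}-y_i)^2,\qquad v_2=\frac1K\sum_i(y_i-\bar y)^2,\qquad F=\frac{(J-1)v_2}{v_1}.$$
Thus $F$ is the usual test statistic multiplied by $(K-1)/K$. We fix $J\ge2$, the priors, and the summaries $v_1>0$, $v_2>0$ and $\bar y$, and let $K\to\infty$. Constants $c,C>0$ may depend on the fixed quantities.

Let $\mathbb S$ be the unit sphere of the subspace $\mathbf 1^\perp\subset\mathbb R^K$, and write
$$y=\bar y\mathbf 1+\sqrt{Kv_2}\,\omega,\qquad\omega\in\mathbb S.$$
The posterior depends on the data only through the summaries and $\omega$, and its marginal $\pi$ does not depend on $\omega$. Under the model, $\omega$ is uniform on $\mathbb S$ given the summaries. All statements about typical data refer to this uniform law.

Let $\theta^\perp=\theta-\bar\theta\mathbf 1$ and $U=\theta^\perp/|\theta^\perp|$.

**Definition.** An augmentation is *blind* if $Q$ depends on the data only through $(v_1,v_2,\bar y)$. It has *size at most $N$* if there are measurable maps $u_1,\dots,u_N$ into $\mathbb S$, likewise depending on the data only through the summaries, such that
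$$P\Big(\min_j|U-u_j(Z)|>1/K\Big)\le K^{-4}.$$
In this probability $\omega$ is uniform and, given $\omega$, the triple $(\psi,\theta,Z)$ has its posterior law.

We write $\rho(\omega)$ for the rate of a blind augmentation. Define $\gamma_K$ and $H_K$ as follows.

| Case | $\gamma_K$ | $H_K$ |
|---|---|---|
| $F>1$ | $(1-1/J)(1-1/F^2)$ | $K^{1/2}$ |
| $F=1$ | $6(1-1/J)^{2/3}\big(2b_1/(v_2K)\big)^{1/3}$ | $K^{1/3}$ |
| $F<1$ | $\dfrac{4(J-1)(1-F)}{JF+4(J-1)(1-F)}$ | $K^{1/4}$ |

**THEOREM 1.**

(a) *For any sequence of blind augmentations of size at most $N_K$, with $\log N_K=o(H_K)$, and any $\varepsilon>0$,*
$$P\big(1-\rho(\omega)\le(1+\varepsilon)\gamma_K\big)\to1.$$

(b) *The augmentation $Z=U$ is blind and has size 1. Its rate does not depend on $\omega$, and $1-\rho\sim\gamma_K$.*

(c) *There are blind augmentations with $\sup_\omega\rho(\omega)\to0$ whose sizes satisfy $\log N_K=O(K^{1/2}\log K)$ if $F\ge1$, and $\log N_K=O(K^{1/4}\log K)$ if $F<1$.*

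For the second theorem, let $F>1$, and put
$$\lambda_*=\frac1J+\Big(1-\frac1J\Big)\frac1{F^2},\qquad\psi_*=\Big(v_2-\frac{v_1}{J-1},\ \frac{Jv_1}{J-1},\ \bar y\Big).$$
A *smooth reparametrization* is a substitution $\theta_i=h(\psi,z_i)$ with the following properties. The function $h$ is smooth and does not depend on $K$ or $\omega$. Each $h(\psi,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Finally, the velocity $\zeta$, defined by $\zeta(\psi,h(\psi,z))=\nabla_\psi h(\psi,z)$, and its derivatives of order at most 3 grow at most polynomially in $\theta$, locally uniformly in $\psi$.

The corresponding sampler draws $z_1,\dots,z_K$ given $\psi$. It then updates $\psi$ given $z$ by Gibbs steps, either in one block or in two or three blocks taken in a fixed order. Set $\lambda=\lambda_*$ in the first case and $\lambda=\lambda_*/3$ otherwise.

**THEOREM 2.** *Let $F>1$ and $0<\varepsilon<1$. For every smooth reparametrization there are starting laws for $\psi$, supported in neighborhoods shrinking to $\psi_*$, such that*
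$$\|\mathscr L(\psi^{(k)})-\pi\|_{\rm var}\to1\qquad\text{at}\qquad k=\Big\lfloor\frac{(1-\varepsilon)\log K}{2\log(1/\lambda)}\Big\rfloor,$$
*in probability over $\omega$.*

**REMARKS.**

1. Since $\lambda\ge1/(3J)$, every sampler in Theorem 2 needs at least $(1-o(1))\log K/(2\log 3J)$ iterations from some start near $\psi_*$. If $\theta$ is drawn given the starting $\psi$, then by the law of large numbers the full state lies in the starting set $R_*$ of [18] with probability tending to 1. So smooth reparametrization cannot improve the order of Rosenthal's bound. His own sampler is the case $h(\psi,z)=z$ with three blocks. We do not claim that the factor 3 is sharp.

2. The size restriction is weak. Suppose that $\theta=h(\psi,Z)$ for a blind $h$, and that with probability at least $1-K^{-5}$ the map $h(\cdot,Z)$ has Lipschitz constant at most $L\ge1$ on $[1/K,K]^2\times[-K,K]$. Then one can take $\log N=O(\log K+\log L)$, as we check in Section 5. For $F>1$, Theorem 1(a) therefore permits Lipschitz constants as large as $\exp(K^{0.49})$.

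3. The variable $U$ labels the orbit of $\theta$ under shifts and positive rescalings. So part (b) concerns the Haar parameter-expanded sampler of [11] for that group. Parts (a) and (b) say that this two-parameter expansion is asymptotically optimal in the whole class. For $F\ne1$, part (c) shows that the bound on $\log N_K$ is sharp up to a logarithmic factor.

4. Blindness cannot be dropped. Standardizing each $\theta_i$ by its conditional posterior mean and variance gives $\rho=0$, but this uses $y_i$. Theorem 1 thus separates parametrizations that use the individual groups' data from those that use only global summaries.

5. The proof of Theorem 1 allows the summaries to lie within $O(K^{-1/2})$ of their fixed values. It therefore applies, in probability, to data generated by the model, with $F=1+J\sigma_\theta^2/\sigma_e^2$ at the true parameters. In particular, when there is no group effect, every sampler in part (a) has relaxation time $1/(1-\rho)$ of order at least $K^{1/3}$.

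6. Neither theorem covers arbitrary interweaving schemes [22], which update $\psi$ under several parametrizations within one iteration.

## 4. The main lemma

We begin by choosing coordinates. Let
$$p=\frac{Jv_2}{\sigma_e^2},\qquad q=\frac{v_2}{\sigma_\theta^2+\sigma_e^2/J},\qquad w=\frac qp,\qquad x=p-q>0.$$
Given $\psi$ and the data, the $\theta_i$ are independent, with
$$\theta_i\sim N\big((1-w)y_i+w\mu,\ (1-w)v_2/p\big).\tag{2}$$
Hence $U=W/|W|$, where
$$W=\frac{\theta^\perp}{\sqrt{(1-w)v_2/p}}=\sqrt{Kx}\,\omega+\xi,\tag{3}$$
and $\xi$ is standard normal on $\mathbf 1^\perp$, independent of $(\psi,\omega)$.

The nearly conserved statistic is $R=\langle U,\omega\rangle^2$. Put
$$T=\frac R{1-R},\qquad S=\frac{(K-4)T-1}K.$$
By (3), $T=(\sqrt{Kx}+\xi_1)^2/\chi^2_{K-2}$, where $\xi_1=\langle\xi,\omega\rangle$ and the denominator is an independent chi-squared variable. The moments of these distributions give, for every $\omega$,
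$$E(S\mid\psi)=x,\qquad\operatorname{Var}(S\mid\psi)=\frac{4Kx+2}{K^2}+\frac{2(K^2x^2+6Kx+3)}{K^2(K-6)}.\tag{4}$$
Set $A^2=\operatorname{Var}_\pi x$ and $B^2=E(S-x)^2$. Neither depends on $\omega$ or on the augmentation.

**LEMMA 3.** *Let $K\ge20$. For a blind augmentation of size at most $N$, and almost every $\omega$,*
$$1-\rho(\omega)\le\frac{(B+\Delta(\omega))^2}{A^2+B^2},$$
*where $\Delta\ge0$ satisfies, with an absolute constant $C$,*
$$(E\Delta^2)^{1/2}\le C\,\|1+x\|_{L^8(\pi)}^2\,\frac{\log(2N)}K.$$

**PROOF.** Define $\Delta(\omega)^2=E[\operatorname{Var}(S\mid Z,\omega)\mid\omega]$.

First fix $\omega$. Let $\bar x=E_\pi x$ and $t=A^2/(A^2+B^2)$. By (4), the predictor $\bar x+t(S-\bar x)$ of $x$ has root mean square error $AB/\sqrt{A^2+B^2}$. Replacing $S$ by $E(S\mid Z,\omega)$ adds at most $t\Delta$ to this error. Since $t\le\sqrt t$,
$$E[\operatorname{Var}(x\mid Z,\omega)\mid\omega]^{1/2}\le\frac{A(B+\Delta)}{\sqrt{A^2+B^2}}.$$
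Taking $f(\psi)=x$ in (1) proves the first assertion.

Now let $\omega$ be uniform. The density (2) depends on $\omega$ only through $\langle U,\omega\rangle$, and neither $\pi$ nor $Q$ depends on $\omega$. Therefore
$$\omega=\langle U,\omega\rangle U+\sqrt{1-R}\,\omega_*,$$
where, given $(\psi,\theta,Z)$, the vector $\omega_*$ is uniform on the unit sphere of the $(K-2)$-dimensional space $\{\mathbf 1,U\}^\perp$.

Write $u_j(Z)=U\cos\alpha_j+\tilde u_j\sin\alpha_j$, with $\tilde u_j$ a unit vector in that space, determined by $(U,Z)$. By Cauchy–Schwarz,
$$\langle u_j(Z),\omega\rangle^2\le R+\langle\tilde u_j,\omega_*\rangle^2.\tag{5}$$
Let $m=\max_j\langle\tilde u_j,\omega_*\rangle^2$. The standard bound on the measure of a spherical cap gives $P(m>s)\le2Ne^{-(K-2)s/2}$. Hence $\|m\|_4\le C\log(2N)/K$.

Let $(\psi',\theta')$ be a conditionally independent copy of $(\psi,\theta)$ given $(Z,\omega)$, and use primes for its statistics. Outside an event of probability at most $K^{-4}$, the vector $U'$ is within $1/K$ of some $u_j(Z)$. In that case (5) gives $R'\le R+m+2/K$. As $R,R'\in[0,1]$, it follows that
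$$\|(R'-R)_+\|_4\le C\log(2N)/K.$$

The pair $(T,T')$ is exchangeable, and $T'-T=(1+T)(1+T')(R'-R)$. By Hölder's inequality,
$$E\Delta^2\le\tfrac12E(T'-T)^2=E(T'-T)_+^2\le\|1+T\|_8^4\,\|(R'-R)_+\|_4^2.$$
Finally, the chi-squared representation of $T$ gives $\|1+T\|_8\le C\|1+x\|_8$ for $K\ge20$. $\square$

**REMARK.** Inequality (5) has a regression interpretation. The current $\theta$ already carries information about the data, but the other candidates carry none beyond that. Adding the best of $N$ such regressors improves the fit by only $O(\log(2N)/K)$. By reversibility, the fit cannot deteriorate by more than this either.

## 5. The proof of Theorem 1

We need precise information about the posterior of $x$. Write its density as $e^{-V(x)}$, and set
$$I(x)=\frac K{2x(2+x)}.$$
The proof of the next lemma is a calculation, which we postpone to the end of the section.

**LEMMA 4.** *For large $K$ we have $x^2V''(x)\ge cK^{1/3}$ for all $x>0$, and $V$ has a unique minimizer $\hat x$. Put $\tau=V''(\hat x)^{-1/2}$ and $\kappa=\tau^2I(\hat x)$. Then:*

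(i) *$K\hat x\asymp H_K^2$ and $1/(1+\kappa)\sim\gamma_K$. Also, $\tau\asymp K^{-1/2}$ if $F\ge1$, and $\tau\asymp K^{-3/4}$ if $F<1$.*

(ii) *$V''(\hat xe^t)/V''(\hat x)=1+O(|t|)+o(1)$, uniformly for $t$ in a fixed neighborhood of 0.*

(iii) *$(x-\hat x)/\tau$ converges to $N(0,1)$ with all moments, and $\pi(|x-\hat x|>\tau\log K)\le e^{-c\log^2K}$.*

**PROOF OF THEOREM 1(a).** By Lemma 4 and (4),
$$A^2\sim\tau^2,\qquad B^2\sim1/I(\hat x)\asymp H_K^2/K^2,\qquad\|1+x\|_8=O(1).$$
Lemma 3 shows that $\Delta/B\to0$ in probability. It then bounds $1-\rho(\omega)$ by
$$(1+o_P(1))\frac{B^2}{A^2+B^2}=\frac{1+o_P(1)}{1+\kappa}.$$
Lemma 4(i) completes the proof. $\square$

Part (b) requires control of all functions of $x$, including those supported far in the tails. We obtain it from a Poincaré inequality with an asymptotically sharp constant. The passage from such an inequality to the rate of a two-block sampler is in the spirit of [6].

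**LEMMA 5.** *Uniformly over smooth bounded functions $f$ on $(0,\infty)$,*
$$\operatorname{Var}_\pi f(x)\le(1+o(1))\,\kappa\,E_\pi\big[f'(x)^2/I(x)\big].$$

**PROOF.** Fix a large $\beta$. Let $t=\log(x/\hat x)$ and $\alpha(x)=\cosh(\beta t)$. The curvature bound in Lemma 4 gives
$$V(x)-V(\hat x)\ge cK^{1/3}(e^t-1-t).$$
So, for large $K$, the function $\alpha e^{-V}$ vanishes at $0$ and at $\infty$. The same bound gives $|\alpha''/\alpha|\le2\beta^2/x^2=o(V'')$, uniformly in $x$. Since $V'$ and $\alpha'$ have the same sign,
$$D:=V''+\frac{\alpha'}\alpha V'-\frac{\alpha''}\alpha\ \ge\ (1-o(1))V''+\frac{\beta\tanh(\beta|t|)}x|V'|>0.$$

If $|t|\le\beta^{-1/2}$, Lemma 4(ii) gives $D/I\ge(1-C\beta^{-1/2}-o(1))/\kappa$. If $|t|>\beta^{-1/2}$, convexity and Lemma 4(ii) give
$$|V'(x)|\ge c\beta^{-1/2}\hat xV''(\hat x)=c\beta^{-1/2}\hat xI(\hat x)/\kappa\ge c'\beta^{-1/2}K/\kappa.$$
As $I(x)\le K/(4x)$, in this range $D/I\ge c''\sqrt\beta/\kappa\ge1/\kappa$.

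Now apply inequality (A) of the Appendix. Let $K\to\infty$ and then $\beta\to\infty$. $\square$

**PROOF OF THEOREM 1(b).** Blindness and the size are immediate, and rotational symmetry shows that $\rho$ does not depend on $\omega$. By part (a), it remains to bound $1-\rho$ from below.

For bounded $g$, let $\bar g(x)=E(g(U)\mid x)$, which is smooth. Put $\delta=\sqrt{Kx}$. Differentiating the normal density in (3) gives $d\bar g/d\delta=E[g(U)\xi_1\mid x]$.

The direction of $sW$ does not depend on $s>0$. Differentiating the density of $sW$ at $s=1$ therefore gives
$$E[g(U)\,\Xi\mid x]=0,\qquad\Xi=\delta\xi_1+|\xi|^2-(K-1).$$
So we may replace $\xi_1$ by its residual after linear regression on $\Xi$. That residual has variance
$$1-\frac{\delta^2}{\delta^2+2(K-1)}\le\frac2{2+x}.$$
Since $(d\delta/dx)^2=K/(4x)$, Cauchy–Schwarz yields
$$\bar g'(x)^2\le I(x)\operatorname{Var}(g(U)\mid x).$$

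Lemma 5 now gives
$$\operatorname{Var}\bar g\le(1+o(1))\,\kappa\,\big(\operatorname{Var}g(U)-\operatorname{Var}\bar g\big).$$
Bounded functions are dense in $L^2$, and $E(g(U)\mid\psi)=\bar g(x)$. By (1), $1-\rho\ge(1-o(1))/(1+\kappa)$. $\square$

The construction for part (c) combines surrogate data, as in [14], with conditional importance resampling, as in [1]. It only serves to locate the threshold, and is not meant as a practical algorithm.

**PROOF OF THEOREM 1(c).** Let $x_\pm=\hat x\pm\tau\log K$, which are positive for large $K$. Let $\pi_0$ be the posterior of $x$ conditioned on $(x_-,x_+)$, and let $\eta\le e^{-c\log^2K}$ be the posterior mass outside this interval.

If $x\notin(x_-,x_+)$, or if an independent coin with probability $K^{-5}$ shows heads, let $Z$ be a special symbol $\dagger$. Otherwise put $r(x)=\sqrt{x_-/x}$ and
$$Z_0=rW+\sqrt{1-r^2}\,\xi',$$
where $\xi'$ is a fresh standard normal vector on $\mathbf 1^\perp$. Let $\nu$ be the following law for a pair $(x,W)$, which depends on $Z_0$:
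$$x\sim\pi_0,\qquad W\mid x\sim N\big(r(x)Z_0,\ (1-r(x)^2)\mathrm{Id}\big).$$
Draw $N-1$ independent pairs from $\nu$, and insert the true pair at a uniformly chosen position. Let $Z$ consist of $Z_0$ and this list $(x_j,W_j)_{j\le N}$. The augmentation is blind. The maps $u_j=W_j/|W_j|$ show that its size is at most $N$.

Fix $\omega$ and condition on $Z\ne\dagger$. By (3), $Z_0\sim N(\sqrt{Kx_-}\,\omega,\mathrm{Id})$ independently of $x$. Given $(Z_0,x)$, the true $W$ is normal with mean $rZ_0+(1-r^2)\sqrt{Kx}\,\omega$ and covariance $(1-r^2)\mathrm{Id}$. So, given $Z_0$, the density $\ell$ of the true pair with respect to $\nu$ satisfies
$$E_\nu(\ell\mid x)=1,\qquad E_\nu(\ell^2\mid x)=e^{K(x-x_-)}\le M:=e^{2K\tau\log K}.$$
The list has density $\bar\ell=N^{-1}\sum_j\ell_j$ with respect to $\nu^{\otimes N}$. Given $Z$, the true position is $j$ with probability proportional to $\ell_j$.

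Suppose that $\pi_0f=0$. Then
$$E\big[E(f(x)\mid Z)^2\mid Z_0\big]=E_{\nu^{\otimes N}}\Big[\bar\ell^{\,-1}\Big(N^{-1}\sum_j\ell_jf(x_j)\Big)^2\Big].$$
The event $\{\bar\ell\ge1/2\}$ contributes at most $(2M/N)\pi_0f^2$. On its complement, Cauchy–Schwarz bounds the integrand by $N^{-1}\sum_j\ell_jf(x_j)^2$. By independence and Chebyshev's inequality, this contributes at most
$$\pi_0f^2\cdot\nu^{\otimes N}\Big(\sum_{j\ge2}\ell_j<N/2\Big)\le(CM/N)\,\pi_0f^2.$$

Now let $\pi f=0$ and $\pi f^2=1$. Then $|\pi_0f|\le2\sqrt\eta$. Also $|E[f;Z=\dagger]|\le\sqrt\eta$ and $P(Z=\dagger)\ge K^{-5}$, so the atom $\dagger$ contributes at most $K^5\eta$ to $\operatorname{Var}E(f\mid Z)$. The law of $Z$ depends on $\psi$ only through $x$, so functions of $x$ suffice in (1). Thus
$$\rho(\omega)\le CM/N+CK^5\eta.$$
Take $N=\lceil KM\rceil$. Then $\sup_\omega\rho(\omega)\to0$, and $\log N=O(K\tau\log K)$ has the stated order by Lemma 4(i). $\square$

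We now supply the postponed calculation.

**PROOF OF LEMMA 4.** Integrate out $\theta$ and $\mu$. Use $\sigma_\theta^2=v_2x/(pq)$ and the Jacobian, which is proportional to $(pq)^{-2}$. The density of $(x,q)$ on $(0,\infty)^2$ is then proportional to $e^{-G}$, where $p=q+x$ and
$$G=(a_1+1)\log x-n_1\log p+c_1p-n_2\log q+c_2q+\frac{bq^2}x-\log\varphi(q).$$
Here $b=b_1/v_2$ and
$$n_1=\frac{K(J-1)}2+a_1+a_2,\qquad n_2=\frac{K-3}2+a_1,$$
$$c_1=\frac{K(J-1)}{2F}+\frac{b_2}{Jv_2},\qquad c_2=\frac K2+b.$$
The factor $\varphi(q)$ is the $N(\mu_0,\sigma_0^2+v_2/(Kq))$ density at $\bar y$. Both $q(\log\varphi)'$ and $q^2(\log\varphi)''$ are bounded, uniformly in $q$ and $K$. The estimates below allow an extra error $O(\sqrt K)$ in $c_1$ and $o(1)$ in $b$, which justifies Remark 5 of Section 3.

*The law of $q$ given $x$.* Put $\tilde n_2=n_2-q^2(\log\varphi)''=K/2+O(1)$. Then
$$G_{qq}=\frac{n_1}{p^2}+\frac{\tilde n_2}{q^2}+\frac{2b}x\ge\frac K{3q^2}.$$
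The conditional mode $\hat q$ solves
$$\frac{n_1\hat q}{\hat q+x}+n_2+O(1)=(c_1+c_2)\hat q+\frac{2b\hat q^2}x.\tag{6}$$
The left side is of order $K$. Hence $\hat q\asymp\min(1,\sqrt{Kx})$, and $G_{qq}\le CK/\hat q^2$ for $q\ge\hat q$. The two bounds on $G_{qq}$ show that $r=q/\hat q$ has conditional density at most $C\sqrt K\exp\{-K(r-1-\log r)/3\}$. For each fixed real $j$, it follows that
$$E\big(|r^j-1|\mid x\big)=O(K^{-1/2}),\quad\text{uniformly in }x>0.\tag{7}$$

*The curvature of $V$.* We have $V'=E(G_x\mid x)$ and $V''=E(G_{xx}\mid x)-\operatorname{Var}(G_x\mid x)$. Define
$$\mathcal Q(t)=G_{xx}+2tG_{xq}+t^2G_{qq}=\frac{n_1(1+t)^2}{p^2}+\frac{\tilde n_2t^2}{q^2}+\frac{2b}x\Big(t-\frac qx\Big)^2-\frac{a_1+1}{x^2}.$$
Inequality (A) with $\alpha=1$ gives $\operatorname{Var}(G_x\mid x)\le E(G_{xq}^2/G_{qq}\mid x)$. For any $t$ not depending on $q$, integration by parts gives $V''=E(\mathcal Q(t)\mid x)-\operatorname{Var}(G_x+tG_q\mid x)$. Together these yield
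$$E\big(\min_t\mathcal Q(t)\mid x\big)\le V''(x)\le\min_tE(\mathcal Q(t)\mid x).\tag{8}$$

The first two terms of $\mathcal Q$ form a quadratic in $t$. Its minimum value is $(p^2/n_1+q^2/\tilde n_2)^{-1}$, its minimizer lies in $(-1,0)$, and its leading coefficient is at least $\tilde n_2/q^2$. Consequently
$$\min_t\mathcal Q(t)\ge\Big(\frac{p^2}{n_1}+\frac{q^2}{\tilde n_2}\Big)^{-1}+\frac{q^2}{x^2}\Big(\frac{q^2}{\tilde n_2}+\frac x{2b}\Big)^{-1}-\frac{a_1+1}{x^2}.\tag{9}$$
By (7), (8) and the order of $\hat q$,
$$x^2V''(x)\ge c\big\{K\min(x,1)^2+\min(K,1/x)\big\}-C\ge c'K^{1/3}.$$

*Sharper estimates.* For $x\ge0$, let $q_0(x)>0$ solve
$$\frac{J-1}{q_0+x}+\frac1{q_0}=\frac{J-1}F+1.$$
Put $p_0=q_0+x$ and $\Phi(x)=\frac12(J-1)(1/F-1/p_0)$. These functions are smooth on $[0,F]$, and implicit differentiation gives
$$\Phi'(x)=\frac1{2\{q_0^2+p_0^2/(J-1)\}}.$$

Let $K^{-2/3}\le x\le F$. Equation (6) gives $\hat q=q_0+O(K^{-1/2}+(Kx)^{-1})$. Using (7), we obtain, uniformly in this range,
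$$V'(x)=K\Phi(x)-(1+o(1))\frac{bq_0^2}{x^2}+O(\sqrt K+1/x),\tag{10}$$
$$V''(x)=(1+o(1))\Big(K\Phi'(x)+\frac{2bq_0^2}{x^3}\Big).\tag{11}$$
The lower bound in (11) comes from (9). For the upper bound, use (8) with the $t\in(-1,0)$ that minimizes the first two terms of $\mathcal Q$ at $q=\hat q$. The remaining error is $O(x^{-2})=o(K+x^{-3})$.

Since $V$ is strictly convex, we can locate $\hat x$ by the sign change in (10).

If $F>1$, then $\Phi$ vanishes at $x=F-1$, where $q_0=1$ and $p_0=F$. So $\hat x\to F-1$, $V''(\hat x)\asymp K$, and
$$\kappa\to\kappa_*:=\frac{1+F^2/(J-1)}{F^2-1},\qquad\frac1{1+\kappa_*}=\Big(1-\frac1J\Big)\Big(1-\frac1{F^2}\Big).\tag{12}$$

If $F=1$, then $q_0(0)=1$, $\Phi(0)=0$ and $\Phi'(0)=(J-1)/(2J)$. Thus
$$\hat x^3\sim\frac b{K\Phi'(0)},\qquad V''(\hat x)\sim3K\Phi'(0),\qquad\frac1\kappa\sim12\,\Phi'(0)\,\hat x.$$

If $F<1$, then $q_0(0)=JF/(J-1+F)$ and $\Phi(0)=(J-1)(1-F)/(2JF)$. Thus
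$$\hat x^2\sim\frac{bq_0(0)^2}{K\Phi(0)},\qquad V''(\hat x)\sim\frac{2K\Phi(0)}{\hat x},\qquad\frac1\kappa\to8\,\Phi(0).$$

These three cases prove (i), and (11) proves (ii). In each case $\tau\log K=o(\hat x)$. So $V(\hat x+\tau t)-V(\hat x)=(1+o(1))t^2/2$ uniformly for $|t|\le\log K$. Convexity controls larger $|t|$, and (iii) follows. $\square$

Finally we check Remark 2 of Section 3. By Lemma 4(iii) and the density bound for $q/\hat q$, we have $x\asymp\hat x$ and $q\asymp1$ outside an event of probability $o(K^{-5})$. Given the variances, $\mu$ is normal with bounded mean and variance. Together with (3), this shows that $\psi$ lies in the stated box and $|\theta^\perp|\ge1$, again with probability $1-o(K^{-5})$. Take a $(2KL)^{-1}$-net $\{\psi_j\}$ of the box with at most $(KL)^C$ points. The directions $u_j(z)$ of the vectors $h(\psi_j,z)^\perp$ then satisfy the definition of size.

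## 6. The proof of Theorem 2

As in [18], we compare the chain with a deterministic map. Its linearization has the missing-information form familiar from the EM algorithm [19]. The new ingredient is a lower bound on the missing information that holds for every smooth reparametrization.

We may realize $y$ by standardizing the first $K$ terms of an independent normal sequence. So it suffices to treat deterministic data for which $\max_i|y_i|\le\log K$ eventually, and for which the empirical law of the $y_i$ converges to $N(\bar y,v_2)$ with all moments.

The posterior $\pi$ is proportional to the prior times $e^{-K\Psi}$, where
$$2\Psi=(J-1)(p/F-\log p)+q\big(1+(\mu-\bar y)^2/v_2\big)-\log q.$$
This function has a unique, well-separated minimum at $(p,q,\mu)=(F,1,\bar y)$, which is the point $\psi_*$. Its Hessian $\mathcal I_o$ there is the quadratic form
$$\frac{J-1}{2F^2}\,dp^2+\frac12\,dq^2+\frac1{v_2}\,d\mu^2.\tag{13}$$
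The prior is proper, with a smooth positive density. Hence
$$\pi(|\psi-\psi_*|>t)\le CK^{3/2}e^{-cKt^2},\qquad0<t\le1.\tag{14}$$

Consider a single group with mean $y$, and let $f_y(\psi,\theta)$ be the density (2). Differentiation in $\psi$ at fixed $z$ acts as $\mathcal D=\nabla_\psi+\zeta\,\partial_\theta$. The conditional density of $z$ is $f_y\,\partial_zh$, so its score is
$$s=\mathcal D\log f_y+\partial_\theta\zeta.$$
Near $\psi_*$, the functions $s$, $\mathcal Ds$ and $\mathcal D^2s$ are bounded by a polynomial in $|\theta|+|y|$.

If $g$ and its first derivatives grow at most polynomially, then $\int\partial_\theta(\zeta gf_y)\,d\theta=0$. This gives
$$\nabla_\psi E_{\psi,y}\,g=E_{\psi,y}[\mathcal Dg+gs].\tag{15}$$
In particular, $E_{\psi,y}s=0$ and $E_{\psi,y}\mathcal Ds=-E_{\psi,y}ss^\top$.

Let $E_*$ denote expectation with $\psi=\psi_*$ and $y\sim N(\bar y,v_2)$. Set
$$\mathcal I_m=E_*ss^\top,\qquad\mathcal I_c=\mathcal I_o+\mathcal I_m,\qquad\Lambda=\mathrm{Id}-\mathcal T^{-1}\mathcal I_o.$$
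Here $\mathcal T$ is the block lower triangular part of $\mathcal I_c$ in the order of updating, including the diagonal blocks.

**LEMMA 6.** *The spectral radius of $\Lambda$ is at least $\lambda$.*

**PROOF.** Take $g=(y-\theta)^2$. Under $E_*$, the pair $(\theta,y)$ has the law given by the model at $\psi_*$. So $y-\theta\sim N(0,v_2/F)$ is independent of $\theta$, and
$$E_*\mathcal Dg=-2E_*[(y-\theta)\,\zeta(\psi_*,\theta)]=0.$$
This is where we use that $h$ does not involve $y$.

By (2), the average of $E_{\psi,y}\,g$ over $y\sim N(\bar y,v_2)$ is
$$v_2\Big(\frac1p+\frac{q^2-q}{p^2}\Big)+w^2(\mu-\bar y)^2.$$
Its gradient at $\psi_*$ is $-v_2F^{-2}\nabla x$, and by (15) this equals $E_*[gs]$. Moreover,
$$E_*\operatorname{Var}(g\mid y)=2v_2^2(F^{-2}-F^{-4}).$$
Since $s$ has mean zero given $y$, Cauchy–Schwarz gives
$$\mathcal I_m\succeq\frac{\nabla x\,\nabla x^\top}{2(F^2-1)}.$$

From (13), $\nabla x^\top\mathcal I_o^{-1}\nabla x=2+2F^2/(J-1)$. Thus $\mathcal I_o^{-1}\mathcal I_m$ has nonnegative eigenvalues, and the largest is at least the number $\kappa_*$ in (12).

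With one block, $\Lambda=\mathcal I_c^{-1}\mathcal I_m$ therefore has an eigenvalue at least $\kappa_*/(1+\kappa_*)=\lambda_*$. With several blocks, Fischer's determinant inequality gives $\det\mathcal T\ge\det\mathcal I_c$, so
$$0<\det(\mathrm{Id}-\Lambda)\le\frac{\det\mathcal I_o}{\det\mathcal I_c}\le1-\lambda_*.$$
If all three eigenvalues of $\Lambda$ had modulus below $\lambda_*/3$, this determinant would exceed $(1-\lambda_*/3)^3\ge1-\lambda_*$. $\square$

**PROOF OF THEOREM 2.** Fix $\delta\in(0,1/8)$, and fix $r\in(0,\lambda)$ that is not the modulus of an eigenvalue of $\Lambda$. Split $\mathbb R^3=E_1\oplus E_2$ into the invariant subspaces for eigenvalues of modulus above and below $r$. By Lemma 6, $E_1\ne\{0\}$.

Choose norms on these subspaces, and numbers $r_2<r<r_1$, so that $\Lambda$ multiplies norms by at least $r_1$ on $E_1$ and by at most $r_2$ on $E_2$. Write $|X|_1$ and $|X|_2$ for the norms of the two components of a vector $X$.

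*The start.* Take $X_*\in E_1$ with $|X_*|_1=1$. Start from $\pi$ conditioned on the ball of radius $K^{-1/2}$ about $\psi_*+K^{-\delta}X_*$. This law is at most $\exp(CK^{1-2\delta})\,\pi$. Every Gibbs step preserves the joint posterior of $(\psi,z)$, so the same domination holds after every step.

Let $\mathcal B$ be the ball about $\psi_*$ of radius $C_1K^{-\delta}$, and let $2\mathcal B$ be the concentric closed ball of twice that radius. If $C_1$ is large, (14) shows that, with probability tending to 1, all values of $\psi$ in the first $O(\log K)$ iterations lie in $\mathcal B$. This includes the values between block updates.

*One iteration.* Let $\psi\in\mathcal B$, put $X=\psi-\psi_*$, and draw $z$. By Gaussian tail bounds and Chebyshev's inequality, with probability $1-O(K^{-2\delta})$,
$$\max_i|\theta_i|\le2\log K,\qquad\Big|\sum_is_i\Big|+\Big|\sum_i(\mathcal Ds_i-E\mathcal Ds_i)\Big|\le K^{1/2+\delta}.$$
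Assume these bounds. As the first argument of $h(\cdot,z_i)$ moves along a segment in $2\mathcal B$, the velocity is at most a power of $\log K$ for as long as $|h|\le3\log K$. The segment has length $O(K^{-\delta})$, so $|h|$ never reaches that level.

Let $\mathcal H$ be the log density of the hyperparameters given $z$ and the data. It follows that the third derivatives of $\mathcal H$ are $O(K\log^CK)$ on $2\mathcal B$. Hence, uniformly,
$$\nabla^2\mathcal H=-K(\mathcal I_c+o(1))\ \text{ on }2\mathcal B,\qquad\nabla\mathcal H(\psi)=-K(\mathcal I_o+o(1))X+O(K^{1/2+\delta}).\tag{16}$$

Conditioned on landing in $2\mathcal B$, a block update has a $cK$-strongly log-concave density on a convex set. Its mean squared distance from the mode on that set is therefore $O(1/K)$. So, except with probability $O(K^{-2\delta})$, an update that lands in $\mathcal B$ is within $K^{-1/2+\delta}$ of this mode. The mode is then an interior point. Thus the gradient of $\mathcal H$ in that block is $O(K^{1/2+\delta})$ at the updated point.

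Let $X'$ be the value of $X$ after the whole iteration. Expanding each block gradient by (16) and stacking the blocks gives
$$\mathcal I_oX+\mathcal T(X'-X)=o(|X|+|X'-X|)+O(K^{-1/2+\delta}).$$
Equivalently,
$$X'=\Lambda X+o(|X|)+O(K^{-1/2+\delta}).\tag{17}$$
By a union bound, (17) holds at all of the first $O(\log K)$ iterations with probability tending to 1.

*Conclusion.* Suppose that $|X|_2\le|X|_1$ and $|X|_1\ge K^{-1/2+2\delta}$. For large $K$, (17) then gives
$$|X'|_1\ge r|X|_1\ge|X'|_2.$$
Initially $|X|_1\ge K^{-\delta}/2$ and $|X|_2=O(K^{-1/2})$. By induction,
$$|X^{(k)}|_1\ge\tfrac12K^{-1/2+3\delta}\qquad\text{for all }k\le\Big(\frac12-4\delta\Big)\frac{\log K}{\log(1/r)}.$$
By (14), the set of such points has $\pi$-measure tending to 0. So the variation distance tends to 1 at all these times. Taking $\delta$ small and $r$ close to $\lambda$ proves the theorem. $\square$

## APPENDIX

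**A variance inequality.** The following is a weighted form of the one-dimensional criterion of Chen and Wang [5]. The case $\alpha=1$ is the Brascamp–Lieb inequality [3].

Let $\pi=e^{-V}$ be a smooth probability density on $(0,\infty)$. Let $\alpha>0$ be smooth, with $\alpha\pi\to0$ at both ends. Suppose that $D=V''+V'\alpha'/\alpha-\alpha''/\alpha$ is positive. Then, for continuously differentiable $f\in L^2(\pi)$,
$$\operatorname{Var}_\pi f\le E_\pi\big[f'^2/D\big].\tag{A}$$

To prove this, put $k=\alpha V'-\alpha'=-(\alpha\pi)'/\pi$. Then $k'=\alpha D>0$, and
$$\int_t^\infty k\pi=-\int_0^tk\pi=\alpha(t)\pi(t).$$
By Cauchy–Schwarz and Fubini's theorem,
$$\begin{aligned}\operatorname{Var}_\pi f&=\iint_{x<x'}\big(f(x')-f(x)\big)^2\,\pi(x)\pi(x')\,dx\,dx'\\&\le\int_0^\infty\frac{f'(t)^2}{k'(t)}\iint_{x<t<x'}\big(k(x')-k(x)\big)\,\pi(x)\pi(x')\,dx\,dx'\,dt.\end{aligned}$$
The inner double integral equals $\alpha(t)\pi(t)$, which gives (A).
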